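\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Critical Damping for Landau--Lifshitz Flows into Nonpositively Curved Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Eells--Sampson theorem, the harmonic map heat flow into a closed, nonpositively curved manifold never becomes singular. In this paper, we ask how much damping preserves this property for the Landau--Lifshitz flow, which adds a Hamiltonian term to the heat flow. Sufficient damping is known to rule out exploding gradients in Hamiltonian neural ODEs. On any closed domain of dimension $d\ge5$, we prove that damping larger than $(d-2)/\sqrt{8d}$ gives global regularity for all smooth data. Explicit thresholds are also obtained for $d=3,4$. Moreover, we construct singular solutions, with values in closed surfaces of negative curvature, for almost the whole remaining range of the damping. As a result, the critical damping equals $(d-2)/\sqrt{8d}$ up to an error $O(e^{-d^\beta})$, for every $\beta<1$.
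\end{abstract}

\begin{IEEEkeywords}
Landau--Lifshitz flow, Hamiltonian systems, Harmonic maps, Finite-time blow-up
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{T}{he} harmonic map heat flow deforms a map between manifolds by steepest descent of its energy. For closed manifolds and nonpositive target curvature, it stays smooth in every dimension and subconverges to a harmonic map~\cite{ES}. A K\"ahler target also carries a Hamiltonian flow of the same energy, the Schr\"odinger flow. The Landau--Lifshitz (LL) flow combines the two, with a relative weight $\gamma>0$ called the damping. However, the Hamiltonian term destroys the maximum principle for the energy density and Struwe's monotonicity formula~\cite{Struwe}. The lack of these tools is a recognized obstacle in dimension $d\ge3$~\cite{Melcher}. For the undamped flow, local estimates and singularity formation are among the problems posed in~\cite{Ding}.

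For nonpositively curved targets, global results with large data were obtained on two-dimensional domains~\cite{LZ1,LZ2}, where the energy is scale invariant. For the sphere as target, solutions are global when $d\ge3$ and the initial gradient is small in $L^d$~\cite{Melcher}, while singular solutions exist for $d=2,3,4$~\cite{WZZ,DW}. These works do not determine how much damping the Eells--Sampson theorem requires in higher dimensions.

A finite-dimensional version of this question has an explicit answer. Building on~\cite{BOP}, Zakwan, Xu, and Ferrari-Trecate~\cite{ZXF} show that a damped Hamiltonian neural ODE has no exploding gradients once its scalar damping exceeds a threshold. They differentiate a quadratic function of the sensitivity, add a term of known sign, and absorb the skew-symmetric part into the dissipation.

In this paper, we seek such a threshold for the LL flow, with the differential of the map in the role of the sensitivity. The outcome is a local monotonicity formula, valid for $d\ge5$ when $\gamma>(d-2)/\sqrt{8d}$, which implies the Eells--Sampson theorem. We then show that the threshold belongs to the flow and not only to the method. Singularities occur for all $\gamma<(d-4)/\sqrt{8(d-2)}$ and, when $d$ is large, for all $\gamma$ up to a distance $e^{-d^\beta}$ from the threshold. To the best of our knowledge, neither the formula nor its sharpness was known.

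{\it Notation:} Closed manifolds are compact and without boundary. Inner products $\ip{\cdot}{\cdot}$ are real, and complex numbers act on tangent vectors of the target through its complex structure. For complex functions, $\nabla v\cdot\nabla w=\sum_j\partial_jv\,\partial_jw$. Balls and spheres about the origin are $B_r$ and $S_r$. Positive constants $c,C$ may change from line to line.

{\it Organization:} Section II recalls the background. The results are stated in Section III and illustrated in Section IV. Section V concludes, and the Appendix contains the proofs.

\section{PRELIMINARIES}

\subsection{The Landau--Lifshitz flow}
Let $\M$ be a closed Riemannian manifold of dimension $d\ge3$, and let $(\N,J)$ be a closed K\"ahler manifold of nonpositive sectional curvature. The energy $E(u)=\frac12\int_\M|du|^2$ has gradient $-\tau(u)$, where $\tau(u)=\operatorname{tr}\nabla du$. The LL flow is
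\begin{equation}\label{LL}
\partial_tu=(J-\gamma I)\operatorname{grad}E(u),\qquad u(0)=u_0 .
\end{equation}
After replacing $J$ by $-J$ and rescaling time, it reads
\begin{equation}\label{flow}
\partial_tu=z\,\tau(u),\qquad z=a+ib=\frac{\gamma+i}{\sqrt{1+\gamma^2}} .
\end{equation}
The system is uniformly parabolic, so smooth data have a unique maximal smooth solution~\cite[Sec.~3]{Ding}. Along it, $\dot E=-a\int|\tau|^2$.

\begin{definition}
The \emph{critical damping} $\gamma_c(d)$ is the infimum of all $\gamma_0\ge0$ such that, for every $\gamma>\gamma_0$, every $\M,\N$ as above, and every smooth $u_0$, the solution of \eqref{LL} is smooth for all $t\ge0$.
\end{definition}

\subsection{Damped Hamiltonian systems}
Consider $\dot x=(J-\gamma I)\nabla H(x,t)$, with $J$ skew-symmetric and orthogonal, and $0\prec c_1I\preceq\nabla^2H\preceq c_2I$. The condition of \cite[Theorems 1 and 2]{ZXF} for exponential decay of the sensitivity amounts to
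\begin{equation}\label{zxf}
a=\frac{\gamma}{\sqrt{1+\gamma^2}}>\alpha=\frac{c_2-c_1}{c_2+c_1}.
\end{equation}
The Hessian of $E$ is unbounded, so this result does not apply to \eqref{LL}. We will nevertheless arrive at \eqref{zxf}, with the effective ratio $c_2/c_1=d/2$. Accordingly, we set
\[
\alpha=\frac{d-2}{d+2},\qquad \gamma_d=\frac{\alpha}{\sqrt{1-\alpha^2}}=\frac{d-2}{\sqrt{8d}} .
\]

\section{THE CRITICAL DAMPING}

\subsection{Regularity above the threshold}
Our first result is proven in Appendix A.

\begin{theorem}\label{thm1}
Assume that $\gamma>\gamma_d$ if $d\ge5$, that $\gamma>3/8$ if $d=4$, and that $\gamma>1/\sqrt{15}$ if $d=3$. Then, for every smooth $u_0:\M\to\N$, the solution of \eqref{LL} exists for all $t\ge0$ and each of its derivatives is bounded uniformly in time. Along a sequence $t_k\to\infty$, it converges smoothly to a harmonic map homotopic to $u_0$.
\end{theorem}

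The quadratic function in the proof is Struwe's localized energy~\cite{Struwe}, with the variance of the Gaussian divided by $a$. On a flat domain, it is
\[
\Phi=\theta^{1-d/2}\int e^{-a|x-x_0|^2/4\theta}|du|^2\,dx,\qquad\theta=t_0-t .
\]
We show that $\Phi\le C\theta^\epsilon$ for some $\epsilon>0$, which is exponential decay in the time $-\log\theta$. Scaling makes $\Phi$ grow at the rate $(d-2)/2$, while the radial part of $du$ is dissipated at a rate of at least $a(d+2)/2$. Comparing the two gives \eqref{zxf}. The tangential part is controlled by the symmetry of $\nabla du$ and the sign of the curvature. The same constant $d+2$ appears in the uncertainty principle for gradients of scalar functions~\cite{CFL}.

\begin{remark}
One could instead apply \eqref{zxf} pointwise to the convex function $|du|^p$, as in $L^p$ estimates for the complex Ginzburg--Landau equation~\cite{OY}. Then $c_2/c_1=p-1$, and a subcritical exponent $p>d$ requires $\gamma>(d-2)/(2\sqrt{d-1})$. Theorem \ref{thm1} improves on this value for every $d\ge3$, asymptotically by a factor $\sqrt2$.
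\end{remark}

\subsection{Blow-up below the threshold}
The next result, proven in Appendix B, shows that almost no further improvement is possible.

\begin{theorem}\label{thm2}
Let $\M$ be a flat torus of dimension $d$. Assume one of the following conditions:
\begin{itemize}
\item[(i)] $d\ge5$ and $0<\gamma<\gamma_{d-2}$;
\item[(ii)] $0<\beta<1$, $d\ge d_0(\beta)$, and $0<\gamma\le\gamma_d-e^{-d^\beta}$,
\end{itemize}
where $d_0(\beta)$ is sufficiently large. Then there are a closed oriented surface $\N$ of genus two and negative curvature, and a smooth null-homotopic $u_0:\M\to\N$, such that the solution of \eqref{LL} blows up at a finite time $T$. For $t$ close to $T$,
\[
c\,(T-t)^{-1/2}\le\|du(t)\|_\infty\le C(T-t)^{-1/2}.
\]
\end{theorem}

The singularity is asymptotically self-similar up to a rotation, as are those studied in~\cite{PS} for the complex Ginzburg--Landau equation. We first choose the profile and then read off the target metric from it. Inverse constructions of this kind have been used for wave maps~\cite{DG,Wei}. Combining the two theorems gives the main conclusion.

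\begin{corollary}\label{cor}
For all $d\ge5$, we have $\gamma_{d-2}\le\gamma_c(d)\le\gamma_d$. For every $\beta\in(0,1)$ and $d\ge d_0(\beta)$,
\[
0\le\frac{d-2}{\sqrt{8d}}-\gamma_c(d)\le e^{-d^\beta}.
\]
\end{corollary}

\section{EXAMPLES}

Table \ref{tab} evaluates the explicit bounds of Corollary \ref{cor}. They can also be read at fixed damping. Let $D=2(\gamma+\sqrt{1+\gamma^2})^2$. For $d\ge5$, the Eells--Sampson theorem holds if $d<D$ and fails if $d>D+2$. For instance, with $\gamma=1$, it holds for $3\le d\le11$ and fails for all $d\ge14$. In particular, no finite damping suffices in all dimensions.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & 5 & 10 & 20 & 100\\ \hline
Blow-up below $\gamma_{d-2}$ & 0.204 & 0.750 & 1.333 & 3.429\\
Regularity above $\gamma_d$ & 0.474 & 0.894 & 1.423 & 3.465\\ \hline
\end{tabular}
\caption{Bounds on $\gamma_c(d)$, rounded to three decimals.}
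\label{tab}
\end{table}

\section{CONCLUSIONS}
We determined the damping needed for the Eells--Sampson theorem, up to an error that decays faster than every power of the dimension. The exact value of $\gamma_c(d)$ in a fixed dimension is not obtained here, and we gave no lower bound for $d=3,4$. The targets in Theorem \ref{thm2} depend on $d$ and $\gamma$, so a prescribed target may have a smaller threshold.

\section{APPENDIX}

\subsection{Proof of Theorem \ref{thm1}}
Write $\psi=du$. Given $x_0\in\M$ and $\theta>0$, let $r=\operatorname{dist}(\cdot,x_0)$ and
\begin{align*}
G&=\theta^{-d/2}e^{-ar^2/4\theta},\\
Q&=|\nabla\psi|^2-\frac r{2\theta}\ip{z\nabla_r\psi}{\psi}+\frac{r^2}{8\theta^2}|\psi|^2 .
\end{align*}
Note that $Q$ is comparable to $|\nabla\psi|^2+r^2\theta^{-2}|\psi|^2$. Define $m=2+\sqrt{(d-1)^2-3}$ and
\[
\Lambda=\tfrac14\min\{d+2,\ m\sqrt{3+a^2}-a(d+2)\}.
\]

\emph{Step 1: a dissipation inequality on $\R^d$.}

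\begin{lemma}\label{lem1}
Let $u$ be a smooth map from a Euclidean ball centered at $x_0=0$ into $\N$, and let $\theta=1$. Then
\[
\int_{S_r}G\,(Q-\Lambda|\psi|^2)\ge \mathcal B'(r),
\]
where $|\mathcal B(r)|\le C(r+r^{-1})\int_{S_r}G|\psi|^2$ and $C=C(d)$.
\end{lemma}

\begin{IEEEproof}
Write $f\succeq g$ if $\int_{S_r}(f-g)\ge\mathcal B'$ for some such $\mathcal B$, and $f\simeq g$ in case of equality. Split $\psi$ into $\psi_r=\partial_ru$ and its tangential part $\psi_\perp$. Let $\phi=e^{-\bar zr^2/8}\psi$, so that $|\phi|^2=G|\psi|^2$.

For $\varphi\in\{\phi_r,\phi_\perp\}$, differentiating $\int_{S_r}r^{\pm1}|\varphi|^2$ gives
\begin{equation}\label{null}
\begin{aligned}
2r\ip{\nabla_r\varphi}{\varphi}&\simeq-d|\varphi|^2,\\
2r^{-1}\ip{\nabla_r\varphi}{\varphi}&\simeq-(d-2)r^{-2}|\varphi|^2 .
\end{aligned}
\end{equation}
The same holds for $\mathcal D=\nabla_r+ig(r)$ with $g$ real. Expanding $|\mathcal D\varphi+(\omega r-l/r)\varphi|^2\ge0$ for real $\omega,l$, we obtain
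\begin{multline}\label{osc}
|\mathcal D\varphi|^2+\Big(\omega^2r^2+\frac{l(l+d-2)}{r^2}\Big)|\varphi|^2\\
\succeq\omega(d+2l)|\varphi|^2 .
\end{multline}
Let $A$ be the restriction of $\nabla du$ to pairs of tangential vectors. Since $\nabla du$ is symmetric, $|\nabla\psi|^2=|\nabla_r\psi|^2+|\nabla_r\psi_\perp|^2+|A|^2$. Therefore,
\begin{multline}\label{split}
GQ=|\nabla_r\phi|^2+\tfrac{r^2}{16}|\phi|^2\\
+|\nabla_r\phi_\perp+\tfrac r4\bar z\phi_\perp|^2+G|A|^2 .
\end{multline}
We have $A=A_S+r^{-1}g_S\,\psi_r$, where $g_S$ is the metric of $S_r$ and $A_S$ is the Hessian of $u|_{S_r}$. Let $\tau_S=\operatorname{tr}A_S$. As in Lichnerowicz's eigenvalue estimate, the Bochner formula on $S_r$ and the curvature assumption give
\begin{align*}
(d-1)\int_{S_r}|A_S|^2&\ge\int_{S_r}|\tau_S|^2\\
&\ge\int_{S_r}\Big(|A_S|^2+\frac{d-2}{r^2}|\psi_\perp|^2\Big).
\end{align*}
Hence $\int_{S_r}|A_S|^2\ge r^{-2}\int_{S_r}|\psi_\perp|^2$. The tangential derivative of $\psi_r$ is $\nabla_r\psi_\perp+\psi_\perp/r$, so
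\[
\int_{S_r}\ip{\tau_S}{\psi_r}=-\int_{S_r}\ip{\psi_\perp}{\nabla_r\psi_\perp+\psi_\perp/r}.
\]
Moreover, $G\ip{\nabla_r\psi_\perp}{\psi_\perp}=\ip{\nabla_r\phi_\perp}{\phi_\perp}+\frac{ar}4|\phi_\perp|^2$. Expanding $|A|^2$ and using \eqref{null}, we find
\begin{equation}\label{Abound}
G|A|^2\succeq\frac{d-1}{r^2}|\phi_r|^2+\Big(\frac{d-3}{r^2}-\frac a2\Big)|\phi_\perp|^2 .
\end{equation}

Insert \eqref{Abound} into \eqref{split}. By \eqref{osc} with $\omega=1/4$ and $l=1$, the terms in $\phi_r$ are $\succeq\frac{d+2}4|\phi_r|^2$. For $\varphi=\phi_\perp$, take $\mathcal D=\nabla_r-ibr/8$. Then
\begin{align*}
&|\nabla_r\varphi|^2+|\nabla_r\varphi+\tfrac r4\bar z\varphi|^2
=2|\mathcal D\varphi+\tfrac{ar}8\varphi|^2+\tfrac{r^2}{32}|\varphi|^2\\
&\qquad\simeq2|\mathcal D\varphi|^2+\Big(\frac{(1+a^2)r^2}{32}-\frac{ad}4\Big)|\varphi|^2 .
\end{align*}
Up to $\simeq$, the terms in $\phi_\perp$ thus add up to
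\[
2|\mathcal D\varphi|^2+\Big(\frac{(3+a^2)r^2}{32}+\frac{d-3}{r^2}-\frac{a(d+2)}4\Big)|\varphi|^2 .
\]
Apply \eqref{osc} with $\omega=\sqrt{3+a^2}/8$ and $l=(m-d)/2$, for which $l(l+d-2)=(d-3)/2$. This gives the second entry in the definition of $\Lambda$.
\end{IEEEproof}

\emph{Step 2: the damping condition.} We claim that
\begin{equation}\label{gap}
4a\Lambda>d-2 .
\end{equation}
In all three cases $a>\alpha$, so $a(d+2)>d-2$. It remains to show that
\[
ma\sqrt{3+a^2}-(d+2)a^2-(d-2)>0 .
\]
The left side is strictly concave in $a^2$. It is nonnegative at $a=1$, because $m\ge d$. It therefore suffices to check nonnegativity at the lower end of the range of $a$. For $d=3$ and $a=1/4$, the value is zero. For $d=4$ and $a^2=9/73$, it is $(3(2+\sqrt6)\sqrt{228}-200)/73>0$. For $d\ge5$ and $a=\alpha$, nonnegativity means $m\sqrt{(d+1)^2+3}\ge d(d+2)$. After squaring, this becomes
\[
d-1-\sqrt{(d-1)^2-3}+\frac4{(d+1)^2+3}\le\frac12 .
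\]
The left side decreases with $d$ and equals $4-\sqrt{13}+4/39<0.498$ at $d=5$. This proves \eqref{gap}.

\emph{Step 3: the monotonicity formula.} Since $J$ is parallel, $\nabla_t\psi=z\nabla\tau$. In an orthonormal frame, with $\Delta=\operatorname{tr}\nabla^2$,
\[
\nabla_j\tau=\Delta\psi_j+\sum_kR^\N(\psi_j,\psi_k)\psi_k-\sum_k\operatorname{Ric}_{jk}\psi_k .
\]
The operator $R^\N(X,Y)$ is skew-symmetric and commutes with $J$, so $JR^\N(X,Y)$ is symmetric. Hence $\ip{JR^\N(\psi_j,\psi_k)\psi_k}{\psi_j}$ is antisymmetric in $(j,k)$ and sums to zero. The part of the curvature term that is multiplied by $a$ is nonpositive. Thus
\begin{equation}\label{boch}
\ip{\nabla_t\psi}{\psi}\le\ip{z\Delta\psi}{\psi}+C|\psi|^2 .
\end{equation}
Let $\chi(r)$ be a cutoff equal to $1$ for $r\le r_0$ and to $0$ for $r\ge2r_0$, where $r_0$ is small. For $\theta=t_0-t\in(0,1]$, put
\[
\Phi(t)=\theta\int_\M\chi^2G|\psi|^2\,dV .
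\]
By \eqref{boch} and an integration by parts,
\begin{multline}\label{dPhi}
\dot\Phi\le\Big(\frac{d-2}{2\theta}+C\Big)\Phi-2a\theta\int\chi^2GQ\,dV\\
+4\theta\int\chi|\chi'|G|\nabla\psi||\psi|\,dV .
\end{multline}
On the support of $\chi'$, the function $\theta^{-j}G$ is bounded for each $j$. The last term is therefore at most $r_0\theta\int\chi^2GQ\,dV+CE(u_0)$.

Let a subscript $0$ denote quantities computed with the Euclidean metric of normal coordinates at $x_0$. The two metrics differ by $O(r_0^2)$, and the two Hessians of $u$ by $O(r_0)|\psi|$. Hence, with $C_0$ depending only on $\M$,
\begin{align*}
Q_0\,dx&\le\big((1+C_0r_0)Q+C_0|\psi|^2\big)dV,\\
|\psi|^2dV&\le(1+C_0r_0)|\psi|_0^2\,dx .
\end{align*}
Rescale Lemma \ref{lem1}, multiply by $\chi^2$, and integrate in $r$. Since $d\ge3$, we have $\mathcal B(0+)=0$, and so
\[
\theta\int\chi^2GQ_0\,dx\ge\Lambda\int\chi^2G|\psi|_0^2\,dx-CE(u_0).
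\]
By \eqref{gap}, we can fix $r_0$ and $\epsilon\in(0,1)$ such that \eqref{dPhi} yields
\begin{equation}\label{mono}
\dot\Phi\le(C-\epsilon/\theta)\Phi+CE(u_0).
\end{equation}
The constants do not depend on $(x_0,t_0)$. Integrate \eqref{mono} with the factor $e^{C\theta}\theta^{-\epsilon}$, starting from a time at which $\theta=\theta_0\le1$. This gives
\begin{equation}\label{decay}
\Phi\le C\theta_0^{1-d/2-\epsilon}E(u_0)\,\theta^\epsilon\qquad(\theta\le\theta_0).
\end{equation}

\emph{Step 4: conclusion.} Suppose that $|du|\le L$ on $\M\times[t_1-L^{-2},t_1]$ with $L$ large, and rescale parabolically to $L=1$. For a cutoff $\chi$ at unit scale,
\begin{multline*}
\frac d{dt}\frac12\int\chi^2|du|^2=-a\int\chi^2|\partial_tu|^2\\
-2\int\chi\ip{\partial_tu}{du(\nabla\chi)} .
\end{multline*}
Thus $\partial_tu$ is bounded in $L^2$ on unit cylinders. Averaging over a ball of radius $\rho\le1$ gives
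\[
\operatorname{dist}(u(x,t),u(x,t'))\le C(\rho+\rho^{-d/2}|t-t'|^{1/2}).
\]
So each backward cylinder of a fixed small size is mapped into one holomorphic chart. In this chart, $\partial_tu-z\Delta_\M u$ is a quadratic form in $\nabla u$ with smooth coefficients, and is hence bounded. Interior $L^q$ and Schauder estimates for parabolic systems~\cite{Sol} bound all derivatives of $u$ on a smaller backward cylinder.

Assume that $|du|$ is unbounded on the maximal interval $[0,T)$. Choose $x_k$ and $t_k\to T$ with
\[
L_k=|du(x_k,t_k)|=\max_{t\le t_k}\|du(t)\|_\infty\to\infty .
\]
By the preceding paragraph, $|du(\cdot,t_k)|\ge L_k/2$ within distance $c/L_k$ of $x_k$. With $(x_0,t_0)=(x_k,t_k+L_k^{-2})$, it follows that $\Phi(t_k)\ge c$. On the other hand, \eqref{decay} with $\theta_0=\frac12\min\{T,1\}$ gives $\Phi(t_k)\le CL_k^{-2\epsilon}$, a contradiction.

Hence $du$ is bounded, so are all higher derivatives, and $T=\infty$. Since $\int_0^\infty\!\int|\tau|^2<\infty$, a sequence $u(t_k)$ converges smoothly to a harmonic map, which is then homotopic to $u_0$. \hfill$\blacksquare$

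\subsection{Proof of Theorem \ref{thm2}}
Let $n=(d+2)/2$. A function is called smooth on $[0,\infty]$ if it is a smooth function of $s/(1+s)\in[0,1]$, and $C^k$ convergence is understood in the same way. A \emph{profile} is a pair of real smooth functions $\xi,\eta$ on $[0,\infty]$, vanishing at $\infty$, such that
\begin{gather}
s\xi'+n\xi-1=s[a\xi(1-\xi)+a\eta^2-b\eta(1-2\xi)],\label{P1}\\
s\eta<b(n-1),\qquad(1+s)^2\lambda'>0\quad\text{on }[0,\infty],\label{P2}
\end{gather}
where
\begin{equation}\label{lam}
\lambda=-s\eta'-n\eta+s[a\eta(1-2\xi)+b\xi(1-\xi)+b\eta^2].
\end{equation}
Steps 1 and 2 construct profiles. Steps 3--5 turn any profile into a singular solution.

\emph{Step 1: a profile in case (i).} Let $\vartheta=\sqrt{n-2}$, so that $\gamma<\gamma_{d-2}=(\vartheta^2-1)/(2\vartheta)$. Set
\[
\eta=\vartheta\xi,\quad p=b(\vartheta-\gamma)s,\quad\mu=2+\frac{\gamma(1+\vartheta^2)}{\vartheta-\gamma}.
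\]
Then $2<\mu<n-1$. In the variable $p$, equation \eqref{P1} is
\[
p\xi'+n\xi-1+p\xi(1-\mu\xi)=0 .
\]
It is solved by $\xi=-W'/(\mu W)$, where
\[
W(p)=\int_0^1e^{-p\nu}\nu^{\mu-1}(1-\nu)^{n-\mu-1}d\nu
\]
satisfies Kummer's equation $pW''+(n+p)W'+\mu W=0$. Since $W$ is decreasing and log-convex, $0<\xi\le\xi(0)=1/n$ and $\xi'\le0$. Watson's lemma, applied to $W$ and its derivatives, shows that $h=p\xi$ is smooth on $[0,\infty]$, with
\[
h=1-(n-1-\mu)/p+O(p^{-2}).
\]
Moreover, $h(0)=0$, $h'(0)=1/n$, and
\[
h'=1-h-\frac hp(n-1-\mu h).
\]
As $h=1$ would force $h'<0$, we have $h<1$. At a first zero of $h'$ we would have $h''=hp^{-2}(n-1-\mu h)>0$, which is impossible. Hence $(1+p)^2h'>0$ on $[0,\infty]$.

Substituting \eqref{P1} into \eqref{lam} gives
\[
\lambda=-\vartheta+\frac{1+\vartheta^2}{\vartheta-\gamma}\,h\,\big(1-(1+\gamma\vartheta)\xi\big).
\]
The last factor is nondecreasing, and it is positive because $1+\gamma\vartheta<n$. This proves the second inequality in \eqref{P2}. Since $h\le1$, the first one follows from
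\[
\vartheta(1+\gamma^2)<(1+\vartheta^2)(\vartheta-\gamma).
\]
At $\gamma=\gamma_{d-2}$ the left side is half of the right side, and the inequality extends to smaller $\gamma$ by monotonicity.

\emph{Step 2: a profile in case (ii).} By Step 1, we may assume that $e^{-d^\beta}\le\gamma_d-\gamma\le1$. All limits below are taken as $d\to\infty$, uniformly in this range. In particular, $a\to1$ and $b\sqrt n\to2$. We now use the variable $p=s/n$.

Fix an integer $j$ with $j/(j+1)>\beta$. Choose a smooth nondecreasing function $k$ such that $k=p$ on $[0,\frac54]$, $k<p$ for $p>\frac54$, $k=\frac32$ for large $p$, and
\[
k=p-\exp\big(-(p-\tfrac54)^{-j}\big)
\]
just to the right of $\frac54$. Let $y=0$ on $[0,\frac54]$ and $y=(p-k)^2/(p^2-p)$ elsewhere. Then $y$ is smooth on $[0,\infty]$ and $y(\infty)=1$. Set $\xi=(1-y)/n$.

Equation \eqref{P1} is now quadratic in $\eta$. Its smaller root is $\eta=F/\sqrt n$, where
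\begin{align}
F&=\frac{a(1-y)(1-\xi)+y/p+y'/n}{\frac12b\sqrt n\,(1-2\xi)+\sqrt\Sigma},\label{F}\\
\Sigma&=\Sigma_0+y\Big(\alpha-\frac ap\Big)+\frac{y^2-ay'}n,\nonumber
\end{align}
and $\Sigma_0=n(\alpha^2-a^2)/4$. The number $\Sigma_0$ is comparable to $(\gamma_d-\gamma)/\sqrt d$. Thus $\Sigma_0\to0$ and $\Sigma_0\ge cd^{-1/2}e^{-d^\beta}$.

We check that $\Sigma$ is positive for large $d$. For $p\ge\frac54$ we have $\alpha-a/p\ge1/6$. Also $|y'|/n\le y/12$, except where $0<p-\frac54\le Cn^{-1/(j+1)}$. On that interval,
\[
|y'|\le C\exp(-cn^{j/(j+1)})<\Sigma_0 .
\]
Hence $\Sigma>y/12\ge0$ on $[0,\infty]$. So $\eta$ is smooth, and it vanishes at $\infty$ by \eqref{F}.

Next, $\sqrt\Sigma\to1-k/p$ in $C^2([0,\infty])$. Uniform convergence is clear, and so is convergence of the derivatives outside any right neighborhood of $\frac54$. In such a neighborhood, the first three derivatives of $y$ are $O(y^{7/8})$. Together with $\Sigma>y/12$, this bounds the first two derivatives of $\sqrt\Sigma$ by $Cy^{1/4}$, uniformly in $d$. This bound tends to zero at $\frac54$, which proves the claim.

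Since $(1+p)(1-y)$ is smooth on $[0,\infty]$, formula \eqref{F} gives $(1+p)F\to(1+p)k/p$ in $C^2([0,\infty])$. Thus $pF\to k\le\frac32$, while $b(n-1)/\sqrt n\to2$. This proves the first inequality in \eqref{P2}. By \eqref{lam},
\begin{multline*}
\frac\lambda{\sqrt n}=-\frac{pF'}n-F+apF(1-2\xi)\\
+\frac{bp}{\sqrt n}\big((1-y)(1-\xi)+F^2\big),
\end{multline*}
which tends to $(1-1/p)k$ in $C^1([0,\infty])$. The derivative of the limit equals $1$ for $p\le\frac54$ and is at least $k/p^2$ afterwards. So the second inequality in \eqref{P2} also holds for large $d$.

\emph{Step 3: the target.} Given a profile, let $\kappa=\xi-i\eta$ and $\zeta=z(n-1)+s(\kappa-1)$. Equations \eqref{P1} and \eqref{lam} are the real and imaginary parts of
\[
s\kappa'+n\kappa-1+\bar zs\kappa(\kappa-1)=i\lambda .
\]
Equivalently, $s\zeta'-(n-1)\zeta+\bar z\zeta(\zeta+s)=i\lambda s$. By \eqref{P2}, $\im\zeta\ge c>0$. Define $V(s)=\int_0^si/\zeta$. Then
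\begin{equation}\label{V}
sV'+i=z\big(sV''+\tfrac d2V'+\lambda sV'^2\big).
\end{equation}
The function $(1+s)^2\re V'=(1+s)^2\im\zeta/|\zeta|^2$ is smooth and positive on $[0,\infty]$. Hence $\re V$ is a diffeomorphism from $[0,\infty]$ onto a compact interval $I$. The relation $\Gamma(\re V)=\lambda$ defines a smooth function on $I$ with $\Gamma'>0$.

Extend $\Gamma$, keeping $\Gamma'>0$, to an interval $[\sigma_-,\sigma_+]$ whose interior contains $I$. We can arrange that $\Gamma=\tan(\sigma-c_\pm)$ near $\sigma_\pm$, with $0<\pm(\sigma_\pm-c_\pm)<\pi/2$. Let $P'=\Gamma$ and consider the cylinder
\[
\{v\in\mathbb C/i\ell\mathbb Z:\ \sigma=\re v\in[\sigma_-,\sigma_+]\}
\]
with the metric $e^{2P(\sigma)}|dv|^2$. Its curvature is $-e^{-2P}\Gamma'<0$. Near each end, the metric is a constant multiple of $|dv|^2/\cos^2(\sigma-c_\pm)$.

By the collar lemma~\cite{Buser}, a hyperbolic one-holed torus with geodesic boundary of length $\ell$ contains a collar $0\le\sigma<\sigma_\ell$ with metric $|dv|^2/\cos^2\sigma$, and $\sigma_\ell\to\pi/2$ as $\ell\to0$. Fix a small $\ell$ and take two copies. Remove from them the parts $\sigma<|\sigma_\pm-c_\pm|$, multiply each metric by the appropriate constant, and attach them to the ends of the cylinder. This is the surface $\N$.

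For maps into the cylinder, \eqref{flow} reads
\begin{equation}\label{veq}
\partial_tv=z\Delta v+\mathcal F(v),\quad\mathcal F(v)=z\Gamma(\re v)\nabla v\cdot\nabla v .
\end{equation}
By \eqref{V}, a solution on $\R^d\times(-\infty,0)$ is
\[
v_*=V\big(|x|^2/4|t|\big)-i\log|t| .
\]
With $\varrho=|x|+|t|^{1/2}$, it satisfies
\[
|\nabla v_*|\le C/\varrho,\qquad|\nabla^2v_*|+|\partial_tv_*|\le C/\varrho^2,
\]
and $\|\nabla v_*(t)\|_\infty=c|t|^{-1/2}$. It remains to transfer $v_*$ to the torus.

\emph{Step 4: the linearized equation on $\R^d$.} We use the Lyapunov--Perron method~\cite{Henry}. For $t\in[-1,0)$ and $\delta\in(0,\frac14)$, define
\begin{gather*}
[w]_t=|w(0,t)|+|t|^{1/2}\|\nabla w(t)\|_\infty,\\
\|w\|_Z=\sup_t|t|^{-\delta}[w]_t,\quad\|f\|_Y=\sup_t|t|^{1-\delta}\|f(t)\|_\infty .
\end{gather*}
The linearization of $\mathcal F$ at $v_*$ is the real-linear operator
\[
\mathcal Lw=z\big(2\Gamma\,\nabla v_*\cdot\nabla w+\Gamma'\,(\nabla v_*\cdot\nabla v_*)\re w\big),
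\]
with $\Gamma,\Gamma'$ evaluated at $\re v_*$. We have
\begin{equation}\label{Lb}
|w|\le\varrho|t|^{-1/2}[w]_t,\qquad|\mathcal Lw|\le C\varrho^{-1}|t|^{-1/2}[w]_t .
\end{equation}
We claim that, for some $\delta$, the operator $\partial_t-z\Delta-\mathcal L$ has a bounded right inverse $\mathcal S:Y\to Z$. Solutions are understood in the sense of Duhamel's formula, and no initial value is prescribed.

Let $X$ be the space of Lipschitz functions with the norm $|w(0)|+\|\nabla w\|_\infty$. The kernel of $e^{tz\Delta}$ is a Gaussian of $L^1$ norm $a^{-d/2}$, and its gradient has $L^1$ norm $Ct^{-1/2}$. By \eqref{Lb}, the linear initial value problem is therefore well posed in $X$ on compact subintervals of $[-1,0)$. Fix $\rho\in(0,1)$ with $a^{-d/2}\rho<\rho^{1/2}$. Let $\mathcal T$ map $w(\cdot,-1)$ to $w(\rho\,\cdot,-\rho^2)$ for solutions of the homogeneous equation. Let $\mathcal T_0$ be the same map with $\mathcal L$ omitted.

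Up to the finite-rank operator that records the value at the origin, $\mathcal T_0$ has norm at most $a^{-d/2}\rho$. By \eqref{Lb} and Duhamel's formula, $\mathcal T-\mathcal T_0$ maps the unit ball of $X$ to bounded functions whose gradients are uniformly $\frac12$-H\"older and at most $C/(1+|x|)$. It is thus compact. Consequently, the spectrum of the complexification of $\mathcal T$ outside the disc of radius $\rho^{1/2}$ is finite. Choose $\delta$ so that it avoids the circle of radius $\rho^{2\delta}$. Let $\Pi$ be the real spectral projection for the exterior of that circle.

By scale invariance, the functions $w_k=w(\rho^k\cdot,-\rho^{2k})$ of a solution with source $f$ satisfy $w_{k+1}=\mathcal Tw_k+g_k$. Here $g_k$ is linear in $f$, and $\|g_k\|_X\le C\rho^{2\delta k}\|f\|_Y$. Choose
\[
w_0=-\sum_{k\ge0}\mathcal T^{-k-1}\Pi g_k,
\]
where the inverse is taken on the range of $\Pi$. Summing geometric series on the two spectral subspaces gives $\|w_k\|_X\le C\rho^{2\delta k}\|f\|_Y$. Well-posedness covers the intermediate times, and the claim follows.

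\emph{Step 5: the solution on the torus.} By parabolic scaling, we may dilate $\M$ so that its injectivity radius is $5R$, with $R$ large. Its diameter is then at most $CR$. Define $\varrho$, $Y$ and $Z$ on $\M$, with $|x|$ the distance to $0$. Constants below do not depend on $R$.

Let $\chi$ be a cutoff at scale $R$, equal to $1$ on $B_R$ and supported in $B_{2R}$. Set
\[
\tilde v=V(R^2)+\chi(x/2)\big(v_*-V(R^2)\big).
\]
Then $\re\tilde v\in I$ and $|\nabla\tilde v|\le C/\varrho$. The residual $\mathcal E=\partial_t\tilde v-z\Delta\tilde v-\mathcal F(\tilde v)$ is supported in $2R\le|x|\le4R$, where $v_*-V(R^2)$ is bounded. Hence $\|\mathcal E\|_Y\le CR^{-2}$. The linearization $\tilde{\mathcal L}$ at $\tilde v$ satisfies \eqref{Lb} and equals $\mathcal L$ on $B_{2R}$.

Given $f\in Y$, let $q$ solve $\partial_tq-z\Delta q=f$ with a constant value at $t=-1$. As $|t|^{\delta-1}$ is integrable, $q$ extends continuously to $t=0$, and we choose the constant so that $q(0,0)=0$. Since $\delta<\frac12$, Duhamel's formula gives $\|\nabla q(t)\|_\infty\le C|t|^{\delta-1/2}\|f\|_Y$. Applied on $[t,0]$, it then gives $|q(0,t)|\le C|t|^\delta\|f\|_Y$. Put
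\[
w_1=\mathcal S(1_{B_{2R}}\tilde{\mathcal L}q),\qquad w=q+\chi w_1 .
\]
By \eqref{Lb}, $\|w\|_Z\le C\|f\|_Y$. Moreover,
\begin{multline*}
(\partial_t-z\Delta-\tilde{\mathcal L})w-f=-(1-\chi)\tilde{\mathcal L}q\\
-z\big(2\nabla\chi\cdot\nabla w_1+w_1\Delta\chi+2\Gamma w_1\nabla v_*\cdot\nabla\chi\big).
\end{multline*}
The right side is supported in $|x|\ge R$. By \eqref{Lb}, its norm in $Y$ is at most $CR^{-1}\|f\|_Y$. For large $R$, a Neumann series thus yields a right inverse $\tilde{\mathcal S}:Y\to Z$ on the torus, of norm at most $C$. We also have
\begin{equation}\label{sup}
\|\tilde{\mathcal S}f\|_\infty\le CR\|f\|_Y .
\end{equation}
Indeed, this holds at $t=-1$ by \eqref{Lb}, and $(\partial_t-z\Delta)\tilde{\mathcal S}f$ is bounded by the integrable function $C|t|^{\delta-1}\|f\|_Y$.

Let $\mathcal R(w)=\mathcal F(\tilde v+w)-\mathcal F(\tilde v)-\tilde{\mathcal L}w$. Then $v=\tilde v+\tilde{\mathcal S}f$ solves \eqref{veq} if
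\begin{equation}\label{fix}
f=-\mathcal E+\mathcal R(\tilde{\mathcal S}f).
\end{equation}
Consider the ball $\|f\|_Y\le R^{-3/2}$. By \eqref{sup}, $\re v$ stays in $(\sigma_-,\sigma_+)$ for large $R$. The second derivative of $\mathcal F$ at $v$, in directions $h_j=\tilde{\mathcal S}f_j$, is bounded pointwise by
\[
C\prod_{j=1}^2\big(|\nabla v||h_j|+|\nabla h_j|\big).
\]
Estimate $|\nabla\tilde v||h_j|$ by \eqref{Lb} and $|\nabla\tilde{\mathcal S}f||h_j|$ by \eqref{sup}. Each factor is then at most $C|t|^{\delta-1/2}\|f_j\|_Y$. So $f\mapsto\mathcal R(\tilde{\mathcal S}f)$ vanishes at $0$ and has Lipschitz constant $CR^{-3/2}$ on the ball. As $\|\mathcal E\|_Y\le CR^{-2}$, the contraction principle solves \eqref{fix} for large $R$.

By parabolic regularity, $v$ is smooth for $-1<t<0$. Since $|\nabla(v-\tilde v)|\le C|t|^{\delta-1/2}$, the norm $\|\nabla v(t)\|_\infty$ is comparable to $|t|^{-1/2}$ as $t\to0$. The projection of $v(\cdot,-\frac12)$ to $\N$ factors through a strip in $\mathbb C$, so it is null-homotopic. This is the required $u_0$. \hfill$\blacksquare$

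\end{document}
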